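# The Sharp Competitor Budget for Off-Policy Calibration of Repeated Best-of-M Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A logged action can be ranked only against the competitors available at its state. Candidate completion uses at least $M-1$ of them per step to calibrate a best-of-$M$ policy. We determine how many are necessary when selection is repeated for $H$ steps and the log may be arbitrarily large. For $1\ll\log H\ll M$, the threshold is

$$(r_0+o(1))\sqrt{M\log H},\qquad r_0=\frac{1+\sqrt{1+x_*^2}}{2\pi}\approx0.8918,$$

where $x_*$ is the first positive root of $\tan x=x$. Above this budget, signed rank weights give bounds that are valid in finite samples and approach the requested coverage. Below it, no method can approach that coverage uniformly, even using the numerical scores. We also find the decay exponent of the remaining error and the thresholds for mixture policies and exponential horizons. All $M-1$ competitors become necessary only at horizons of about $6.6^M$.

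## 1 Introduction

A log may keep only a few alternatives to each executed action. The controller deployed later may search many more. Whether the log can calibrate that controller depends on what a small competition reveals about a large one.

Candidate completion (Anonymous, 2027) constructs exact weights from $R\ge M-1$ competitors per logged state. Its experiments also show that the error of plug-in weights persists as the log grows. This raises a question: **which values of $R$ permit accurate calibration at all, and how does the answer depend on the horizon?**

**The key idea.** A rank among $R$ competitors gives access to polynomials of degree $R$ in the action's score percentile. Their approximation errors accumulate along a trajectory in two ways. At percentiles the target visits often, they add in squares. At percentiles it is unlikely to visit in $H$ steps, they add linearly. We prove that the best split between these two costs determines the error of every method. We then solve the resulting approximation problem.

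**A simple example.** Best-of-four selection gives the percentile density $4u^3$. Suppose only two competitors are available. Keeping their winners gives $3u^2$, which misstates the probability of $u\le3/4$ by 10.5 percentage points. Instead assign weights $1/4,\,-1,\,15/4$ to actions that beat zero, one, or two competitors. The mean weight is $6u^2-\tfrac52u+\tfrac14$. It integrates to one and has $L^1$ distance $1/16$ from $4u^3$, so every event has bias at most $1/32$.

**Contributions.** **Calibration:** one distance characterizes the best coverage accuracy available from unlimited logs. **Horizon:** a one-step problem determines that distance within universal constants for every $M,R,H$. **Budget:** we obtain sharp thresholds for $R$, below which the distance tends to its largest possible value.

## 2 Related Work

**Weighting selected actions by rank.** Best-of-$M$ distributions are described by score percentiles (Beirami et al., 2025). Anonymous (2027) uses unbiased rank weights for sequential calibration, and Schweisthal et al. (2026) use them for one-step policy evaluation. Both require $R\ge M-1$.

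**Extrapolating from small searches.** Newman and Rivlin (1976) showed that degree of order $\sqrt M$ suffices to approximate $u^M$. The closest result is due to Fitas (2026), who computes the exact ambiguity of one best-of-$M$ mean given the means of smaller searches. This is our distance at $H=1$, and it decays on the scale $e^{-R^2/M}$. Adding these errors across steps leads to the budget $\sqrt{M\log H}$ and gives no lower bound that grows with $H$. We show that this order is necessary and that its constant is not optimal. Signed extrapolation weights also appear in species estimation (Good and Toulmin, 1956; Orlitsky et al., 2016).

**Proving matching bounds.** Duality between weights and indistinguishable alternatives is standard in optimal recovery (Donoho, 1994). Splitting into quadratic and linear parts is familiar for independent sums (Johnson and Schechtman, 1989). Our polynomial adapts the Bernstein–Szegő construction (Szegő, 1939), and our coefficient lower bound adapts the Gärtner–Ellis argument (Dembo and Zeitouni, 1998). A lemma of Gravin et al. (2023) extends the converse from ranks to numerical scores.

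## 3 Problem Setup

**Available data.** There are $n$ independent behavior episodes of length $H$, padded after termination. Each logged action comes with $R$ independent competitors from the behavior policy $\mu$ at the same state. A calibrator sees all states, actions, scores, and outcomes. It has no other access to $\mu$ or to the environment.

**The policy and its percentiles.** With probability $\epsilon$, the target $\pi$ takes the best of $M$ behavior draws. Otherwise it takes one behavior draw. Break ties with independent uniform keys. Let $U_t$ be the logged action's randomized score percentile, and let $B_t$ count the competitors it beats. Padded steps use a dummy action.

Given the past, the candidates' percentiles are independent uniforms. Thus $U=(U_1,\dots,U_H)$ is uniform on $[0,1]^H$. Given the trajectory and $U$, the ranks $B_t$ are independent $\mathrm{Binomial}(R,U_t)$ variables. Selection takes the largest percentile, so the target-to-behavior ratio is

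$$\Lambda(U)=\prod_{t=1}^H\ell(U_t),\qquad \ell(u)=1-\epsilon+\epsilon Mu^{M-1}.$$

The calibrator observes $B$ but not $U$.

**The accuracy to achieve.** Let $E=G-Y_H$ be the prediction error and $F_\pi$ its target distribution function. The lower bound $G-q$ has coverage $F_\pi(q)$. A rule is *valid* if $\mathbb EF_\pi(q)\ge1-\alpha$ in every problem. Since $q=+\infty$ is valid, we also measure

$$\mathrm{gap}=\mathbb E\,|F_\pi(q)-(1-\alpha)|$$

on problems with continuous $F_\pi$.

## 4 Signed Completion

### 4.1 Turn a polynomial into a prediction bound

Let $\mathcal P_R$ denote the polynomials of degree at most $R$. Every $V\in\mathcal P_R^{\otimes H}$ has a Bernstein expansion

$$V(u)=\sum_{b\in\{0,\dots,R\}^H}W(b)\prod_t\binom R{b_t}u_t^{b_t}(1-u_t)^{R-b_t}=\mathbb E[W(B)\mid U=u].\tag{1}$$

Define the *completion distance*

$$\delta=\min_{V\in\mathcal P_R^{\otimes H}}\|V-\Lambda\|_{L^1([0,1]^H)}\le1.$$

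**Algorithm 1** Signed completion

1. Choose $V$ before seeing the data, and obtain $W$ from (1).
2. Compute the margin $\beta=\|V-\Lambda\|_1+4\sqrt{\mathbb EW(B)^2/n}$. Here $B$ is uniform on $\{0,\dots,R\}^H$ in every environment.
3. Form $\widehat F(x)=n^{-1}\sum_iW(B^{(i)})\mathbf 1\{E_i\le x\}$.
4. Return the smallest $q$ with $\widehat F(q)\ge1-\alpha+\beta$. Return $+\infty$ if none exists or if $\beta>\alpha$.

**Theorem 1 (Attainable calibration).** *Algorithm 1 is valid and has gap at most $2\beta$. With the best $V$, this bound tends to $2\delta$ as $n\to\infty$. For every $n$, every calibrator has worst-case gap at least $\min(\alpha,1-\alpha)\,\delta/2$.*

**Proof idea and data budget.** The margin pays for bias and sampling error. For the converse, outcomes depend on the percentiles in a direction that ranks cannot detect. Appendices A.1 and A.2 give the proofs. The best $V$ has $|W|\le2\,[(R+1)^22^R]^H$, so $e^{O(RH)}$ episodes suffice to come within any fixed distance of the limiting bound.

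### 4.2 Reduce the horizon to one step

Write $\psi\perp\mathcal P_R$ when $\int_0^1\psi p=0$ for all $p\in\mathcal P_R$. Define

$$D=\max\Big\{H\!\int_0^1\psi\ell\;:\;\psi\perp\mathcal P_R,\ \ |\psi|\le1,\ \ \mathrm{Var}_{U\sim\ell}\,\psi(U)\le\frac1H\Big\}.\tag{2}$$

**Theorem 2 (Accumulation over the horizon).** *For all $M,R,H,\epsilon$,*

$$\tfrac3{16}\min(1,D)\le\delta\le2D.$$

*If $D\ge1$, then also $\delta\ge1-3D^{-2/3}$. The upper bound holds even when $V$ is restricted to the form $v^{\otimes H}$.*

Thus one signed weight function, multiplied across steps, is within a constant factor of the best weighting of whole trajectories.

**Why one step suffices.** A feasible $\psi$ drives a random walk that drifts under the target but is invisible to every rank weight. Stopping the walk makes it bounded and keeps it invisible. The dual of (2) supplies the matching weights. Appendix A.3 gives both arguments.

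## 5 The Competitor Budget

### 5.1 Repeated selection has a sharp threshold

For $y>0$, put

$$\varphi_0(y)=(1+y^2)\Big(\frac12+\frac{\arctan y}\pi\Big)+\frac y\pi-\frac12.$$

For $\kappa>0$, with $s=e^{-2y\sqrt\kappa}$, put

$$\varphi_\kappa(y)=\frac2\kappa\log\cosh(y\sqrt\kappa)+\frac1{4\pi}\int_{-\pi}^{\pi}\min\Big\{1,-\frac2\kappa\log\cos\frac\theta2\Big\}\frac{1-s^2}{|1-se^{i\theta}|^2}\,d\theta.$$

Define

$$I_\kappa(r)=\sup_{y>0}\{2ry-\varphi_\kappa(y)\},\qquad r_\kappa=\inf_{y>0}\frac{\varphi_\kappa(y)+1/2}{2y}.$$

**Theorem 3 (Sharp budget).** *Let $\epsilon=1$ and $M,H\to\infty$. Suppose that $(\log H)/M\to\kappa\in[0,\infty)$ and $R/\sqrt{M\log H}\to r<\infty$, with $r\sqrt\kappa<1$.*

- *If $r<r_\kappa$, then $\delta\to1$.*
- *If $r>r_\kappa$, then $\delta=H^{1/2-I_\kappa(r)+o(1)}\to0$.*

**The constant.** Substituting $y=\tan(\vartheta/2)$ gives

$$r_0=\frac1{2\pi}\Big(1+\min_{0<\vartheta<\pi}\frac{\pi+\vartheta}{\sin\vartheta}\Big).$$

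At the minimum, $x_*=\pi+\vartheta\approx4.4934$ satisfies $\tan x_*=x_*$, and the minimum equals $\sqrt{1+x_*^2}$. This is the constant in the abstract.

**Proof idea.** The two constraints in (2) correspond to approximating $u^{M-1}$ with error proportional to $\sqrt{u^{M-1}+1/H}$. A spectral factor of this envelope yields both a polynomial and a test function that certifies its accuracy. Appendices A.4 and A.5 prove the results of this section.

**Why the weights have signs.** Under any normalized nonnegative rank weighting, the first percentile is a mixture of order statistics of $R+1$ uniforms. Its distribution function is therefore at least $x^{R+1}$. At $x=e^{-1/M}$, its error against pure selection is at least $e^{-(R+1)/M}-e^{-1}$. Such weightings, including score-CDF weights, need $R\ge(1-o(1))M$.

### 5.2 Complete candidate sets are necessary only at exponential horizons

Let

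$$A_\kappa=\frac1\pi\int_0^\pi\min\{\kappa,-2\log\cos(\theta/2)\}\,d\theta,$$

and let $\kappa_c\approx1.886$ be the unique solution of $\kappa+A_\kappa=\log16$. Then $e^{\kappa_c}\approx6.6$.

**Theorem 4 (The last competitor).** *Let $\epsilon=1$, $M\to\infty$, and $(\log H)/M\to\kappa\in(0,\infty)$. If $\kappa<\kappa_c$, then $\delta\to0$ with $R=\lfloor\rho M\rfloor$ for some $\rho<1$. If $\kappa>\kappa_c$, then $\delta\to1$ even with $R=M-2$.*

### 5.3 Mixing with behavior helps once the horizon exceeds M

**Theorem 5 (Mixture policies).** *Fix $0<\epsilon<1$ and $a>0$. Let $M\to\infty$ with $H=M^{a+o(1)}$, and put*

$$\bar a=\max(1,a),\qquad c(a)=\frac1{\sqrt{\bar a}}\min_{y>0}\frac{\varphi_0(y)+\bar a/2}{2y}.$$

*If $R/\sqrt{M\log H}$ has a limit below $c(a)$, then $\delta\to1$. If it has a finite limit above $c(a)$, then $\delta\to0$.*

The constant equals $r_0$ for $a\le1$ and tends to $1/\sqrt2$ as $a\to\infty$. The behavior branch visits low percentiles, so errors there also add in squares.

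## 6 Conclusion

At subexponential horizons, repeated best-of-$M$ selection can be calibrated from about $0.8918\sqrt{M\log H}$ competitors per step, and no smaller constant suffices.

The result concerns what a log can identify in the worst case. Our episode bound $e^{O(RH)}$ can be far larger than the order $M^H$ used by exact completion, and we do not claim it is optimal. The budget $R$ is a cap at each logged state, as with stored candidate pools. An uncapped live sampler can use fewer draws on average by stopping at the first defeat.

## A Essential Proofs

### A.1 Why signed completion covers

**Idea.** The margin bounds the expected uniform error of $\widehat F$.

We have $\mathbb E\widehat F(x)=\mathbb E_\mu[V(U)\mathbf 1\{E\le x\}]$ and $F_\pi(x)=\mathbb E_\mu[\Lambda(U)\mathbf 1\{E\le x\}]$. The bias is therefore at most $\|V-\Lambda\|_1$. Symmetrize with independent signs $\sigma_i$, order the episodes by error, and apply Doob's $L^2$ inequality:

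$$\mathbb E\sup_x|\widehat F-\mathbb E\widehat F|\le\frac2n\,\mathbb E\max_j\Big|\sum_{i\le j}\sigma_iW_{(i)}\Big|\le4\sqrt{\mathbb EW^2/n}.$$

Hence $\Delta=\sup_x|\widehat F-F_\pi|$ has mean at most $\beta$.

If $\beta>\alpha$, the rule has coverage one and gap $\alpha$. Otherwise $F_\pi(q)\ge1-\alpha+\beta-\Delta$, including when $q=+\infty$. This proves validity. For continuous $F_\pi$, letting $x\uparrow q$ gives $F_\pi(q)\le1-\alpha+\beta+\Delta$. The gap is thus at most $2\beta$.

**The size of the weights.** Expand the best $V$ in products of shifted Legendre polynomials $P_k$. Since $\|V\|_1\le2$ and $|P_k|\le1$, each coefficient has modulus at most $2\prod_t(2k_t+1)$. The degree-$k$ Bernstein coefficients of $P_k$ are $\pm\binom kj$, and raising the degree only averages them. Summing gives $|W|\le2[(R+1)^22^R]^H$.

### A.2 Why no calibrator does better

**Idea.** Make the outcome depend on a function orthogonal to all rank probabilities. Then arrange that scores reveal almost nothing beyond ranks.

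Hahn–Banach duality gives

$$\delta=\max\Big\{\int f\Lambda:\ |f|\le1,\ f\perp\mathcal P_R^{\otimes H}\Big\}.\tag{3}$$

Fix a maximizer $f$. Let $f_Q$ be its average on each cube of the grid with side $1/Q$. Then $f_Q\to f$ in $L^1$. Put $a=\min(\alpha,1-\alpha)$.

We use Lemma 2.4 of Gravin et al. (2023): *for every $Q$ and $\zeta>0$, there is a finitely supported random integer sequence $X_1<\dots<X_Q$ such that any two subsequences of equal length have laws within $\zeta$ in total variation.*

**Step 1: construct two random problems.** Draw an independent table $X^{j,t}$ from this law for each label $j\le J$ and step $t\le H$. Each episode starts with a uniform label. Its state records that label and its past actions. At step $t$, behavior plays $X^{j,t}_{\lceil QU_t\rceil}$ with $U_t$ uniform. An action's score is its value.

Set $G=0$. Let the outcome be a final reward $-(Z+Z')$, where $Z'$ is an independent uniform on $[0,1]$ and $Z$ is Bernoulli with

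$$\Pr\nolimits_\pm(Z=1\mid U)=\alpha\pm af_Q(U).$$

For fixed tables, this probability is a function of the final state and action. Both problems have continuous target error laws $F_\pm$, which do not depend on the tables.

**Step 2: compare their data.** Labels, percentiles, and errors are independent of the tables. Except with probability $n^2/J+nH(R+1)^2/Q$, all labels are distinct and each pool uses $R+1$ distinct table positions. Each table is then used by at most one pool. Replace its positions by $1,\dots,R+1$, keeping their relative order. This changes the table-averaged data law by at most $nHζ$.

Competitors are exchangeable. The modified data can therefore be generated from the pairs $(B^{(i)},Z_i)$ by the same randomization under both signs. Since $f$ is orthogonal to every rank probability in (1), the two laws of one pair are within $2\|f-f_Q\|_1$. For fixed $n$, the distance between the two data laws thus tends to zero as $Q,J\to\infty$ and $\zeta\to0$.

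**Step 3: compare their corrections.** We have $F_\pm(1)=1-\alpha\mp a\delta+o(1)$. Any $q\le1$ misses the requested coverage by at least $a\delta-o(1)$ under $+$. Any $q>1$ does so under $-$. The two averaged gaps sum to at least $a\delta-o(1)$, so some sign and some fixed tables give at least half of this. Theorem 1 follows. ∎

### A.3 Why the horizon reduces to one step

**Idea.** Stop a random walk for the lower bound, and dualize its constraints for the upper bound.

**Step 1: stop the walk.** Let $\psi$ attain (2), which is possible by weak-* compactness. Put $S_t=\sum_{j\le t}\psi(u_j)$ and fix $x\ge1$. Let $\tau$ be the first $t$ with $|S_t|\ge D+x$, or $H$ if there is none. Then $|S_\tau|\le D+x+1$ and

$$S_\tau=\sum_{t=1}^H\mathbf 1\{\tau\ge t\}\,\psi(u_t).$$

The indicator depends only on earlier coordinates. Integrating first in $u_t$ shows that each summand is orthogonal to $\mathcal P_R^{\otimes H}$.

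Under the density $\Lambda$, the increments are independent with mean $D/H$ and total variance at most one. Kolmogorov's inequality gives $\Pr(\tau=H)\ge1-x^{-2}$. Also $\mathbb ES_\tau=(D/H)\mathbb E\tau$. Equation (3) now yields

$$\delta\ge\frac{D(1-x^{-2})}{D+x+1}.$$

The choices $x=2$ and $x=D^{1/3}$ prove the two lower bounds.

**Step 2: dualize.** Let $v$ range over $\mathcal P_R$, and let $h$ range over the mean-zero elements of $L^2(\ell)$. The minimax theorem on the weak-* compact unit ball of $L^\infty$ gives

$$\frac DH=\max_{|\psi|\le1}\inf_{v,h}\Big\{\int\psi\,[\ell(1+h)-v]+\frac{\|h\|_{L^2(\ell)}}{\sqrt H}\Big\}=\inf_{v,h}\Big\{\|\ell(1+h)-v\|_1+\frac{\|h\|_{L^2(\ell)}}{\sqrt H}\Big\}.$$

Write $p=\ell(1+h)$, $a=\sqrt H\|h\|_{L^2(\ell)}$, and $b=H\|p-v\|_1$. Then $D=\inf(a+b)$.

**Step 3: multiply across steps.** Cauchy–Schwarz gives

$$\|p^{\otimes H}-\Lambda\|_1\le\sqrt{(1+a^2/H)^H-1},\qquad1\le\|p\|_1\le\sqrt{1+a^2/H}.$$

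Expanding the product gives $\|v^{\otimes H}-p^{\otimes H}\|_1\le(\|p\|_1+b/H)^H-\|p\|_1^H$. When $a+b\le1/2$, it follows that

$$\|v^{\otimes H}-\Lambda\|_1\le\sqrt{e^{a^2}-1}+e^{a^2/2}(e^b-1)\le2(a+b).$$

This proves the upper bound for $D<1/2$. For $D\ge1/2$, take $v=0$. ∎

### A.4 How accurately a polynomial can imitate selection

**Statement.** Put $m=M-1$ and $\eta=e^{-L}$. Suppose that

$$L\to\infty,\qquad L/m\to\kappa<\infty,\qquad R/\sqrt{mL}\to r,\qquad r\sqrt\kappa<1.$$

Abbreviate $\varphi=\varphi_\kappa$ and $I=I_\kappa$.

**Lemma 6.** *There is a polynomial $\chi$ of degree at most $4\sqrt M$ with*

$$0\le\chi\le1\text{ on }[0,1],\qquad\int M\chi=O(L^3),\qquad\int Mu^m(1-\chi)\le e^{-\omega(L)}.\tag{4}$$

*(a) There is $\psi\perp\mathcal P_R$ with*

$$\psi^2\le1/\eta,\qquad\int\psi^2M(u^m+\eta)=O(L^3),\qquad\int\psi Mu^m\ge e^{-L(I(r)+o(1))}.$$

*(b) If $r>1/2$, there is a polynomial $p$ of degree at most $R-4\sqrt M$ with*

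$$|u^m-p(u)|\le e^{-L(I(r)-o(1))}\sqrt{u^m+\eta}\quad\text{on }[0,1].$$

**Idea.** Both parts are controlled by Laurent coefficients of one analytic function. Its modulus on each circle peaks on the positive axis.

Use the coordinates $z=e^{i\theta}$ and $u=\cos^2(\theta/2)=(1+z)^2/(4z)$. Polynomials of degree $N$ in $u$ are the cosine polynomials of degree $N$ in $\theta$.

**Step 1: construct the cutoff.** Let $j=\lceil\sqrt M/L\rceil$, and set

$$K=\Big(\frac{\sin(j\theta/2)}{j\sin(\theta/2)}\Big)^4,\qquad\chi=1-(1-K)^{\lceil L\rceil}.$$

The polynomial $K$ has degree $2(j-1)$ in $u$, and

$$1-j^2(1-u)\le K\le\min\{1,[j^2(1-u)]^{-2}\}.$$

For the left inequality, the Fejér kernel $\sqrt K$ averages $\cos k\theta$ with mean $k^2$ below $j^2/6$, while $1-\cos k\theta\le2k^2(1-u)$.

Since $\chi\le\lceil L\rceil K$, we get $\int M\chi\le2\lceil L\rceil M/j^2=O(L^3)$. The last integral in (4) vanishes if $j=1$. Otherwise $j\le2\sqrt M/L$, and a beta integral bounds it by $(\lceil L\rceil j^2/M)^{\lceil L\rceil}=e^{-\omega(L)}$.

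**Step 2: factor the envelope.** By the Fejér–Riesz theorem, there is a function $\Xi$, analytic and zero-free near the closed unit disc, with real coefficients and $\Xi(0)>0$, such that

$$|\Xi|^2=(u^m+\eta)^{-1}\quad\text{on }|z|=1.$$

Put $\Gamma(z)=u(z)^m\,\Xi(z)$.

The function $\log|((1+z)/2)^m\Xi(z)|$ is the Poisson integral of $\frac12\log[u^m/(u^m+\eta)]$. This boundary function and the Poisson kernel are both even and decreasing in $|\theta|$. By the rearrangement inequality, their convolution is largest at zero. For $0<s<1$ and $|\theta|\le\pi$, we obtain

$$|\Gamma(se^{i\theta})|\le\Gamma(s)\Big(\frac{|1+se^{i\theta}|}{1+s}\Big)^m\le\Gamma(s)\,e^{-ms\theta^2/(2\pi^2)}.\tag{5}$$

Let $t=\sqrt{L/m}$ and $s_y=e^{-2ty}$, with $y>0$ fixed. Then $u(s_y)=\cosh^2(ty)$. Up to $O(1)$, $\log\Xi(s_y)$ is the Poisson integral of $\frac12\min\{L,-m\log u\}$. Consequently,

$$\Gamma(s_y)=e^{L(\varphi(y)+o(1))}.\tag{6}$$

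For $\kappa>0$, this is the definition of $\varphi_\kappa$. For $\kappa=0$, substitute $\theta=2tx$. The Poisson densities converge pointwise, hence in $L^1$, to a Cauchy density. The limiting exponent is

$$y^2+\frac1{2\pi}\int_{\mathbb R}\min(1,x^2)\frac{y\,dx}{x^2+y^2}=\varphi_0(y).$$

**Step 3: record the properties of $I$.** The function $\varphi$ is smooth and nonnegative. We have $y^2\le\varphi_0(y)\le y^2+\frac12$. For $\kappa>0$, since $A_\kappa\le\log4$,

$$\lim_{y\to\infty}\Big(\varphi_\kappa(y)-\frac{2y}{\sqrt\kappa}\Big)=\frac{A_\kappa-\log16}{2\kappa}<0.\tag{7}$$

Thus $I$ is finite, continuous, and nondecreasing on $[0,\kappa^{-1/2})$, and it is positive near the right endpoint. Whenever $I(r)>0$, its supremum is attained. Hence $r<r_\kappa$ implies $I(r)<1/2$, and $r>r_\kappa$ implies $I(r)>1/2$.

Drop the integral from $\varphi$ and use $\sup_w(\rho w-\log\cosh w)\le\rho^2$ for $0\le\rho\le1$. This gives $I(r)\le2r^2$, which also holds at $\kappa=0$. Therefore

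$$I(r)>1/2\quad\Longrightarrow\quad r>1/2.\tag{8}$$

**Step 4: construct the test function.** For $k\ge1$ and $0\le\theta\le\pi$, put $\psi_k(u)=\operatorname{Im}(z^k\Xi(z))$. This is a sine series with frequencies at least $k$. Since $|du|=\frac12\sin\theta\,d\theta$,

$$\psi_k\perp\mathcal P_{k-2},\qquad\psi_k^2\le\frac1{u^m+\eta},\qquad\int\psi_kMu^m\,du=c_k,\tag{9}$$

where the Laurent coefficients $c_k$ are defined by

$$\frac{\pi M}4(z^{-1}-z)\Gamma(z)=\sum_{k\in\mathbb Z}c_kz^{-k}.$$

On $|z|=s_y$, we have $|z^{-1}-z|=O(t+|\theta|)$. Cauchy's formula with (5) and (6) gives the first bound below, uniformly in $k$. Evaluation at $z=s_y$ gives the second:

$$|c_k|s_y^{-k}\le e^{L(\varphi(y)+o(1))},\qquad\sum_kc_ks_y^{-k}\ge\sqrt m\,e^{L(\varphi(y)-o(1))}.\tag{10}$$

Choose $r'\in(r,\kappa^{-1/2})$ with $I(r')>0$. By Step 3, $I(r')$ can be made arbitrarily close to $I(r)$. Let $y$ attain $I(r')$, so that $\varphi'(y)=2r'$. Fix $0<\zeta<r'-r$, and choose $d\in(0,y)$ with

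$$\varphi(y\pm d)\le\varphi(y)\pm2r'd+\zeta d.$$

Write $\rho_k=k/\sqrt{mL}$, so that $s_y^{-k}=e^{2y\rho_kL}$. Applying the first bound in (10) at $y\pm d$ gives

$$|c_k|s_y^{-k}\le\exp\{L[\varphi(y)+\zeta d-2d|\rho_k-r'|+o(1)]\}.$$

The terms with $|\rho_k-r'|\ge\zeta$ are bounded by two geometric series of ratio $e^{-2dt}$. Their sum is at most $\sqrt m\,e^{L(\varphi(y)-\zeta d+o(1))}$, which is negligible in (10). Only $O(\sqrt{mL})$ terms remain. One of them must satisfy

$$|c_k|\ge e^{L(\varphi(y)-2y(r'+\zeta)-o(1))}=e^{-L(I(r')+2y\zeta+o(1))}.$$

This index eventually exceeds $R+4\sqrt M+2$, so $\psi=\operatorname{sign}(c_k)\,\psi_k\chi$ is orthogonal to $\mathcal P_R$. Equations (4) and (9) give its two size bounds. The cutoff changes its integral against $Mu^m$ by at most $\eta^{-1/2}e^{-\omega(L)}$. Letting $\zeta\to0$ and then $I(r')\to I(r)$ proves (a).

**Step 5: construct the polynomial.** Set $N=\lfloor R-4\sqrt M\rfloor$ and $N'=\lceil\sqrt{m(L+\log4)}\rceil$. Because $r>1/2$, eventually $N'\le2N+1$. Truncate

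$$u^m=4^{-m}\sum_{|k|\le m}\binom{2m}{m+k}z^k$$

to $|k|\le N'$. Hoeffding's inequality bounds the error on the circle by $2e^{-N'^2/m}\le\eta/2$. Adding $\eta$ gives a positive cosine polynomial within a factor two of $u^m+\eta$.

Factor this polynomial as $|h(z)|^2$, where $h$ has real coefficients, degree at most $N'$, and no zeros in the closed disc. The maximum principle gives $|1/h|\le\sqrt2\,|\Xi|$ throughout the disc. Write

$$\frac{u^m}{h}=\sum_{k\le m}b_kz^{-k},\qquad T(z)=\sum_{k>N}b_kz^{-k},$$

and define

$$p=u^m-h(z)T(z)-h(1/z)T(1/z).$$

The difference $u^m-hT=h\sum_{k\le N}b_kz^{-k}$ has no power below $z^{-N}$. Neither does $h(1/z)T(1/z)$, since $N+1-N'\ge-N$. By symmetry under $z\mapsto1/z$, the function $p$ is a polynomial in $u$ of degree at most $N$.

Cauchy's formula and (5) give $|b_k|=O(m^{-1/2}\Gamma(s_y)s_y^k)$. Summing over $k>N$ and using (6) gives

$$\max_{|z|=1}|T|\le e^{L(\varphi(y)-2ry+o(1))}.$$

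Finally, $|u^m-p|\le2|hT|\le2\sqrt2\,|T|\sqrt{u^m+\eta}$. Optimizing over $y$ proves (b). ∎

### A.5 Why the thresholds are sharp

**Idea.** Lemma 6 evaluates $D$, and Theorem 2 converts that value into $\delta$.

For pure selection, take $\eta=1/H$. For a fixed mixture, take $\eta=1/\min(H,M)$. In both cases,

$$\eta\ge1/H,\qquad\log H=O(L),\qquad\ell\le M(u^m+\eta).$$

**Step 1: bound $D$ from below.** Divide the function in Lemma 6(a) by $C\sqrt{HL^3}$, with $C$ large. The result is feasible in (2). It is orthogonal to constants, so

$$D\ge\sqrt H\,e^{-L(I(r)+o(1))}.\tag{11}$$

**Step 2: bound $D$ from above.** Suppose $I(r)>1/2$. By (8), Lemma 6(b) supplies $p$ with error factor $\gamma=e^{-L(I(r)-o(1))}$. Let $\psi$ attain (2), and put $\nu=D/H$. Since $Mp\chi\in\mathcal P_R$,

$$\nu=\epsilon\int\psi M(u^m-p\chi)\le e^{-\omega(L)}+\gamma\int M\chi|\psi|u^{m/2}+\gamma\sqrt\eta\int M\chi|\psi|.$$

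The variance constraint gives $\|\psi\|_{L^2(\ell)}\le H^{-1/2}+\nu$. By Cauchy–Schwarz and (4), the middle term is $O(\gamma L^{3/2}(H^{-1/2}+\nu))$.

If $\eta=1/H$, the last term is $O(\gamma L^3H^{-1/2})$, because $|\psi|\le1$. Otherwise $\eta=1/M$ and $\ell\ge1-\epsilon>0$, so Cauchy–Schwarz bounds it as it did the middle term. Since $\gamma L^3\to0$, the terms containing $\nu$ can be absorbed on the left. Together with (11), this gives

$$D=\sqrt H\,e^{-L(I(r)+o(1))}\quad\text{when }I(r)>1/2.\tag{12}$$

**Step 3: prove Theorems 3 and 5.** For pure selection, $L=\log H$. If $r<r_\kappa$, then (11) gives $D\to\infty$, and Theorem 2 gives $\delta\to1$. If $r>r_\kappa$, then (12) gives $D\to0$, and $\delta$ is within constant factors of $D$. This proves Theorem 3.

For a mixture, $\kappa=0$ and $(\log H)/L\to\bar a$. The same argument places the threshold at $I_0(r)=\bar a/2$, where $r=\sqrt{\bar a}\,\lim R/\sqrt{M\log H}$. This proves Theorem 5.

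**Step 4: prove Theorem 4.** If $\kappa<\kappa_c$, then (7) gives $\varphi_\kappa(y)+\frac12<2y/\sqrt\kappa$ for large $y$. Hence $r_\kappa\sqrt\kappa<1$. Theorem 3 applies with any $\rho\in(r_\kappa\sqrt\kappa,1)$.

If $\kappa>\kappa_c$, take $R=M-2=m-1$. By (9), the function $\psi_{m+1}/\sqrt{HM}$ is feasible in (2). The leading Laurent coefficient is

$$c_{m+1}=\frac{\pi M}4\,4^{-m}\,\Xi(0),\qquad\log\Xi(0)=\tfrac12mA_\kappa+o(m).$$

Therefore

$$D\ge\exp\Big\{\frac m2\big(\kappa+A_\kappa-\log16+o(1)\big)\Big\}\to\infty,$$

and Theorem 2 gives $\delta\to1$. ∎
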